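# Variations on Piecewise Linearization: Random Breakpoints Make the Optimal Basis Determinantal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Piecewise linearization turns a separable convex program into a linear program. We determine the exact distribution of the optimal primal solution, dual solution and basis when each variable's breakpoints are shifted by an independent uniform offset. The constraint matrix is arbitrary, and the objective is smooth and strictly convex with an interior optimum. The solution is distributed as that of the smooth problem under independent uniform perturbations. Given the solution, the basis is determinantal, with weights given by the inverse curvatures. We draw three consequences.

- Any real projection determinantal process can be sampled exactly by solving one linear program.
- Take any linear program with $N$ variables, $r$ equations and a bounded feasible region containing a positive point. Started at the optimum of the linearized logarithmic barrier, the parametric simplex method on the linearized problem reaches relative accuracy $\epsilon$ in $O(N\sqrt r\,\log(N/\epsilon))$ expected pivots.
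- In equally weighted least squares balancing of a symmetric $n\times n$ matrix, with uniformly random fractional parts and no sign constraints, rounding changes $\frac14\ln n+O(1)$ diagonal entries on average.

&nbsp;

Replacing each term of a separable convex objective by a chain of line segments is known as *piecewise linearization*. It allows a nonlinear model to be handed to a simplex code, and it is a standard way of solving matrix balancing problems. The manuscript [20] uses it to balance telecommunication demand forecasts. There, a network simplex solution is made symmetric and is then rounded at the price of changing some diagonal entries. The questions left for experiment in [20] include how long the simplex method takes, how far the forecasts move, and how many diagonal entries change.

Each of these is a question about the optimal *basis* of the linearized problem. Little can be said about that basis in general. The proximity bounds of Hochbaum and Shanthikumar [11] grow with the subdeterminants of the constraint matrix, and the usual simplex rules can take exponentially many pivots. In this paper we show that, once the breakpoints are shifted at random, the basis has an explicit distribution for every constraint matrix. The shifts are chosen by the user, so the problem data need not be random.

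Several earlier results are close to ours. With no constraints and a quadratic objective, our theorem is the classical fact that dithering makes quantization error uniform [18]. With constraints, the quadratic case corresponds to a periodic tiling by parallelepipeds whose volumes are squared minors. Such tilings appear in the theory of quasicrystals [16] and in the work of McDonough [15], and de Jong and Shokrieh [4] decompose the Voronoi cell of a flow lattice in this way. Gautier, Bardenet and Valko [10] use a linear program to select a basis with probability proportional to the *absolute value* of its determinant, and need a Markov chain to reach the square. Our contribution is the joint law for general convex objectives, where no such periodic tiling is available, and its use in analyzing the simplex method.

Polynomial bounds for the parametric simplex method are known when the constraint matrix is random [3] or randomly perturbed [19]. Bach *et al.* [2] perturb the bounds instead, and their estimate grows polynomially with the ratio of the width of the feasible region to the perturbation. Kelner and Spielman [12] obtain a polynomial algorithm by repeatedly perturbing and rescaling. Our bound concerns a single run on one fixed piecewise linear problem. It is logarithmic in the accuracy and involves no condition number. The pivots exchange columns of the original matrix, but they do not visit vertices of the original polytope. We therefore claim neither a polynomial pivot rule on that polytope nor a better running time for linear programming.

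## 1 The Randomly Linearized Problem

Let $A$ be a real $r\times N$ matrix of rank $r$, with $1\le r<N$. We consider the separable program

**[SP]:**
$$\text{minimize}\quad \sum_{j=1}^N f_j(x_j)\qquad\text{subject to:}\quad Ax=b.$$

For multipliers $\pi\in\Re^r$ we write $t=A^T\pi$.

It is convenient to describe an objective term and its grid together. For each $j$ we are given continuously differentiable functions $X_j,T_j:\Re\to\Re$, with positive derivatives, that trace the marginal cost curve:
$$f_j'(X_j(\tau))=T_j(\tau).$$
Let $I_j$ and $J_j$ be the ranges of $X_j$ and $T_j$. These are open intervals. We make two assumptions throughout.

1. Each $X_j+T_j$ maps $\Re$ onto $\Re$, so the marginal cost curve has no endpoint.
2. There is an $x$ with $Ax=b$ and every $x_j\in I_j$, and there is a $\pi$ with every $t_j\in J_j$.

By Lemma 1 below, the second assumption is equivalent to [SP] having an optimal solution with every $x_j\in I_j$.

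Draw independent *offsets* $u_1,\dots,u_N$, uniform on $[0,1)$. Let $F_j$ be the convex piecewise linear function that, for each integer $k$, has slope $T_j(k+u_j)$ between the breakpoints $X_j(k+u_j-\frac12)$ and $X_j(k+u_j+\frac12)$. The linearized problem is

**[PL]:**
$$\text{minimize}\quad \sum_{j=1}^N F_j(x_j)\qquad\text{subject to:}\quad Ax=b.$$

When $f_j$ is quadratic and $X_j(\tau)=\tau$, this is ordinary interpolation on a shifted unit grid, up to an additive constant.

A *basis* is a set $B$ of $r$ indices with $\det A_B\neq0$. In a basic solution, the variables outside $B$ sit at breakpoints, and for $j\in B$ the number $t_j$ is the slope of a piece containing $x_j$. Given positive weights $\omega$, put $\Omega=\operatorname{diag}(\omega)$. The *determinantal measure* on bases [14] is
$$p_\omega(B)=\frac{(\det A_B)^2\prod_{j\in B}\omega_j}{\det(A\Omega A^T)}.\tag{1}$$
These numbers sum to one by the Cauchy–Binet formula. For a connected network, (1) selects a spanning tree with probability proportional to the product of its weights.

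## 2 Getting to the Basis

### 2.1 A brief review of optimality conditions

A continuous nondecreasing curve in the $(x,t)$ plane along which $x+t$ takes every real value will be called *complete*. Complete curves are exactly the graphs of subdifferentials of closed proper convex functions on the line [17, §24].

**Lemma 1** *Let $\Gamma_1,\dots,\Gamma_N$ be complete curves whose projections on the two axes contain $I_j$ and $J_j$. Then the pairs $(x,\pi)$ satisfying*
$$Ax=b,\qquad (x_j,t_j)\in\Gamma_j\quad\forall\, j\tag{2}$$
*form a nonempty convex set. If the curves are strictly increasing, this set is a single point.*

(Proof.) Conditions (2) are the optimality conditions for the separable convex program associated with the curves. Our second assumption supplies primal and dual feasible points interior to the domains of the objective terms and of their conjugates. By Fenchel's duality theorem [17, Theorem 31.1], both optima are attained and there is no gap. The solution set of (2) is then the product of the two optimal sets.

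For two solutions, $\sum_j(x_j-x_j')(t_j-t_j')=0$ and every term is nonnegative. Strictly increasing curves force $x=x'$ and $t=t'$. ∎

To a point with $x_j\in I_j$ and $t_j\in J_j$ we attach the coordinates
$$\xi_j=X_j^{-1}(x_j),\qquad \eta_j=T_j^{-1}(t_j),\qquad \sigma_j=\xi_j-\eta_j.$$
We call $\sigma$ the *displacement*. The optimality conditions of [SP] read $\sigma=0$.

The subdifferential of $F_j$ is a staircase. It consists of the points with $|\sigma_j|\le\frac12$ that satisfy
$$\eta_j\equiv u_j\ \ \text{(a horizontal step)}\qquad\text{or}\qquad \xi_j-\tfrac12\equiv u_j\ \ \text{(a vertical step)}\tag{3}$$
modulo one. The corners, where both hold, are exactly the points of the staircase with $|\sigma_j|=\frac12$.

**Lemma 2** *Fix any matrix $\hat A$ with $N$ columns. With probability one, both of the following hold.*

*(i) For every $x$ with $Ax=b$, the columns of $A$ for which $x_j$ is not a breakpoint span $\Re^r$.*

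*(ii) For every $t$ in the row space of $\hat A$, the columns of $\hat A$ for which $t_j$ is a slope of $F_j$ are linearly independent.*

(Proof.) Suppose (ii) fails. A minimal linear dependence $g$ among those columns gives $\sum_j g_jT_j(k_j+u_j)=0$ for some integers $k_j$. Up to scaling there are countably many choices of $(g,k)$. Each equation has probability zero, because the offsets are independent and each $T_j$ is strictly increasing.

Suppose (i) fails. Then some nonzero vector $z^TA$ of minimal support is supported on the variables at breakpoints. This gives $\sum_j(z^TA)_jX_j(k_j+u_j+\frac12)=z^Tb$, and the same argument applies. ∎

Take $\hat A=A$, and consider any optimal pair for [PL]. At most $r$ variables lie on horizontal steps, and at most $N-r$ lie on vertical steps. Every variable lies on some step, so both bounds are attained, no variable is at a corner, and the variables on horizontal steps form a basis.

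Such a pair is an isolated solution of (2), so by convexity it is the only one. Thus, with probability one, [PL] has a unique optimal pair $(x,\pi)$ and a unique optimal basis $B$.

### 2.2 The law of the optimum

For any vector $\sigma$, the shifted curves $\{(X_j(\tau+\sigma_j),T_j(\tau)):\tau\in\Re\}$ are complete and strictly increasing. By Lemma 1, there is exactly one pair $(x,\pi)$ with $Ax=b$ and displacement $\sigma$. We call it the solution of the *displaced problem* [SP($\sigma$)]. This is a smooth problem, with no breakpoints.

**Theorem 1** *Let $(x,\pi)$ and $B$ be the optimal pair and basis of [PL].*

*(i) The displacements $\sigma_1,\dots,\sigma_N$ of $(x,\pi)$ are independent and uniform on $[-\frac12,\frac12]$, and $(x,\pi)$ is the solution of [SP($\sigma$)].*

*(ii) Given $\sigma$, the basis $B$ has distribution $p_\omega$, where $\omega_j=X_j'(\xi_j)/T_j'(\eta_j)$.*

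(Proof.) Let $\mathcal M$ be the set of pairs $(x,\pi)$ with $Ax=b$, $x_j\in I_j$ and $t_j\in J_j$. Write $x=x^0+Zy$, where the columns of $Z$ are an orthonormal basis of $\ker A$. In the coordinates $(y,\pi)$, the set $\mathcal M$ is open in $\Re^N$. We compare the Jacobians of two maps on $\mathcal M$. Put
$$\kappa=\sqrt{\det(AA^T)}\ \prod_jX_j'(\xi_j).$$

The first map is the displacement, which we have just seen is a bijection from $\mathcal M$ to $\Re^N$. After row $j$ is multiplied by $X'_j(\xi_j)$, its derivative is $[\,Z\ \ {-\Omega A^T}\,]$. Now
$$\begin{bmatrix}Z^T\\ A\end{bmatrix}\begin{bmatrix}Z&-\Omega A^T\end{bmatrix}=\begin{bmatrix}I&*\\0&-A\Omega A^T\end{bmatrix},$$
and the first factor has determinant $\pm\sqrt{\det(AA^T)}$. The absolute Jacobian of the displacement is therefore
$$\mathcal J=\det(A\Omega A^T)/\kappa>0.$$

The second map depends on a basis $B$. It recovers the offsets from the solution, as dictated by (3):
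$$U^B_j=\eta_j\quad(j\in B),\qquad U^B_j=\xi_j-\tfrac12\quad(j\notin B),$$
with values taken modulo one. The coordinates in $B$ depend only on $\pi$, and the others depend only on $y$. Complementary minors of the orthogonal matrix $[\,Z\ \ A^T(AA^T)^{-1/2}\,]$ have equal absolute values. Hence the rows of $Z$ outside $B$ have determinant $\pm\det A_B/\sqrt{\det(AA^T)}$, and the absolute Jacobian of $U^B$ is
$$\mathcal J_B=\frac{(\det A_B)^2}{\sqrt{\det(AA^T)}}\ \prod_{j\in B}\frac1{T_j'(\eta_j)}\ \prod_{j\notin B}\frac1{X_j'(\xi_j)}=p_\omega(B)\,\mathcal J.$$

Let $E$ be a measurable subset of the open cube $(-\frac12,\frac12)^N$. By (3), a point of $\mathcal M$ with displacement in $E$ is optimal for the offsets $u$, with basis $B$, exactly when $U^B$ maps it to $u$. For almost every $u$ there is at most one such point. The change of variables formula, applied first to $U^B$ and then to the displacement, gives
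$$\Pr[\sigma\in E,\ \text{the basis is }B]=\int_{\{(y,\pi):\ \sigma\in E\}}\mathcal J_B\,dy\,d\pi=\int_Ep_\omega(B)\,d\sigma.$$
Summing over $B$ proves (i), and (ii) follows. ∎

### 2.3 Three objectives

For the quadratic penalty $f_j(x)=\frac12w_j(x-m_j)^2$, take $X_j(\tau)=\tau$ and $T_j(\tau)=w_j(\tau-m_j)$. Let $W=\operatorname{diag}(w)$, and let
$$P=I-W^{-1}A^T(AW^{-1}A^T)^{-1}A$$
be the weighted projection onto $\ker A$. Let $x^*$ solve [SP].

**Corollary 1** *For the quadratic penalty, the optimal basis of [PL] has distribution $p_{1/w}$. It is independent of the optimal solution, which equals $x^*+P\sigma$ with $\sigma$ uniform on $[-\frac12,\frac12]^N$.*

(Proof.) Here $\omega_j=1/w_j$ does not depend on $\sigma$. Also $\sigma=x-m-W^{-1}A^T\pi$. Subtract the same equation for [SP], in which $\sigma=0$, and apply $P$. ∎

With unit weights, the error has mean zero and $\mathbb E\|x-x^*\|^2=(N-r)/12$. The uniform distribution is subgaussian with parameter equal to its variance, and the rows of $P$ have length at most one. Therefore
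$$\Pr[\|x-x^*\|_\infty>\theta]\le 2N\exp(-6\theta^2),$$
whatever the subdeterminants of $A$ may be.

Corollary 1 is also a sampling method. Every real projection determinantal process has the form (1) with unit weights. Take $b=0$, $m=0$ and $w=1$. Then $\|x\|\le\sqrt N/2$, so $O(\sqrt N)$ pieces per variable suffice, and the optimal basis of one finite linear program is an exact sample. In particular, the final tree of the network simplex method is a uniform spanning tree.

For the entropy penalty $f_j(x)=x[\ln(x/m_j)-1]$, take the geometric grid $X_j(\tau)=e^{\delta\tau}$ with $\delta>0$. Then $T_j(\tau)=\delta\tau-\ln m_j$. The solution of [PL] is the exact entropy balancing of the perturbed data $m_je^{\delta\sigma_j}$, and the weights of the basis are the balanced entries, $\omega_j=x_j$.

For the logarithmic barrier $f_j(x)=-\ln x$, take $X_j(\tau)=e^\tau$ and $T_j(\tau)=-e^{-\tau}$. Writing $s=-t$, we have
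$$x_js_j=e^{\sigma_j},\qquad \omega_j=x_j/s_j,\qquad X'_j(\xi_j)=x_j,\qquad T_j'(\eta_j)=s_j.\tag{4}$$
The optimal vertex of [PL] is thus a randomly weighted analytic center. We exploit this in the next section.

## 3 Counting the Steps

### 3.1 The parametric simplex method

Add the term $\lambda c^Tx$ to the objective of [PL], and let $\lambda$ increase from $0$ to $\Lambda$. We now write $t=A^T\pi-\lambda c$, and we require the second assumption of Section 1 for every such $\lambda$. Theorem 1 applies at each fixed $\lambda$, because $\lambda c_j$ can be absorbed into $T_j$. We assume that $c$ is not in the row space of $A$, since otherwise the solution never moves. Let $\hat A$ be $A$ with the row $c^T$ appended.

The method of Gass and Saaty [9], in piecewise linear form [7], follows the optimum as follows. While the basis is $B$, the solution $x$ stays fixed and $t$ moves with velocity $-\bar c$, where
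$$\bar c=c-A^TA_B^{-T}c_B$$
is the vector of reduced costs. When a nonbasic variable reaches a corner of its staircase, it enters the adjacent piece. It moves, together with the basic variables, until some variable reaches a breakpoint. We count every such move as a *pivot*, even if the basis does not change.

The solution of the displaced problem is continuous in $(\sigma,\lambda)$, by the implicit function theorem. It therefore stays in a compact set, and only finitely many pieces are involved. By Lemma 2, applied with $\hat A$, almost surely only one variable reaches a corner at a time, its reduced cost is nonzero, and the resulting move has positive length and ends at a single breakpoint. So the path is finite, and distinct pivots occur at distinct values of $\lambda$.

We need the size of the reduced costs in a determinantal basis. The next lemma is a coordinatewise form of a known estimate for volume sampling [5]. With $\hat a_j$ the columns of $\hat A$, define
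$$\ell_j=\omega_j\,\hat a_j^T(\hat A\Omega\hat A^T)^{-1}\hat a_j,\qquad \gamma^2=\frac{\det(\hat A\Omega\hat A^T)}{\det(A\Omega A^T)}.$$
The $\ell_j$ sum to $r+1$. Since $\gamma$ is the weighted distance from $c$ to the row space of $A$,
$$\gamma=\min_\pi\|\Omega^{1/2}(c-A^T\pi)\|=\max\{c^Td:\ Ad=0,\ \|\Omega^{-1/2}d\|\le1\}.\tag{5}$$

**Lemma 3** *If $B$ has distribution $p_\omega$, then $\mathbb E\,\bar c_j^{\,2}\le\gamma^2\ell_j/\omega_j$.*

(Proof.) For $j\in B$ we have $\bar c_j=0$. For $j\notin B$, row reduction gives $\det\hat A_{B\cup j}=\pm\bar c_j\det A_B$. Hence
$$\omega_j\det(A\Omega A^T)\,\mathbb E\,\bar c_j^{\,2}\ \le\sum_{|S|=r+1,\ j\in S}(\det\hat A_S)^2\prod_{i\in S}\omega_i.$$
By the Cauchy–Binet formula, the right side is $\omega_j\frac{\partial}{\partial\omega_j}\det(\hat A\Omega\hat A^T)=\ell_j\det(\hat A\Omega\hat A^T)$. ∎

**Lemma 4** *The expected number of pivots is at most*
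$$\liminf_{h\downarrow0}\ \frac1h\int_0^\Lambda\sum_j\mathbb E\left[\mathbf 1\{|\sigma_j|>\tfrac12-h\}\ \frac{\gamma\sqrt{\ell_j}}{\sqrt{X_j'(\xi_j)\,T_j'(\eta_j)}}\right]d\lambda,$$
*where $\sigma$ is uniform on $[-\frac12,\frac12]^N$ and the other quantities are evaluated at the solution of the displaced problem for $(\sigma,\lambda)$.*

(Proof.) Between pivots, $|d\sigma_j/d\lambda|=|\bar c_j|/T_j'(\eta_j)$. On the interval preceding a pivot, the displacement of the entering variable moves strictly monotonically to $\pm\frac12$. These intervals are disjoint and finite in number. So, for almost all offsets and all sufficiently small $h$, the number of pivots is at most
$$\frac1h\int_0^\Lambda\sum_j\mathbf 1\{|\sigma_j|>\tfrac12-h\}\ \frac{|\bar c_j|}{T_j'(\eta_j)}\,d\lambda.$$
Take expectations and use Fatou's lemma. At each fixed $\lambda$, condition on $\sigma$. Theorem 1 and Lemma 3 then bound the mean of $|\bar c_j|$ by $\gamma\sqrt{\ell_j/\omega_j}$. ∎

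The quadratic case is now immediate. It gives the cost of reoptimizing when a forecast is revised.

**Proposition 1** *For the quadratic penalty with unit weights, moving the target along the segment from $m$ to $m'$ takes at most $2\sqrt{N(r+1)}\,\|P(m'-m)\|$ pivots in expectation.*

(Proof.) Take $c=m-m'$ and $\Lambda=1$. Then $X_j'=T_j'=1$, $\gamma=\|Pc\|$, and the $\ell_j$ are constant. Each indicator in Lemma 4 has mean $2h$, and $\sum_j\sqrt{\ell_j}\le\sqrt{N(r+1)}$. ∎

### 3.2 Linear programs

Consider an arbitrary linear program

**[LP]:**
$$\text{minimize}\quad c^Tx\qquad\text{subject to:}\quad Ax=b,\quad x\ge0.$$

Suppose its feasible region $\mathcal P$ is bounded and contains a point with all entries positive. Let $R>0$ be the difference between the largest and smallest values of $c^Tx$ on $\mathcal P$. We run the parametric method on the linearized logarithmic barrier of Section 2.3. Boundedness provides a $\pi$ with $A^T\pi>0$, so the assumptions of Section 1 hold for every $\lambda$.

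**Theorem 2** *For every such [LP] and every $\Lambda>0$, the expected number of pivots from $\lambda=0$ to $\lambda=\Lambda$ is at most*
$$18\,N\sqrt{r+1}\,\left(1+\max\Big\{0,\ \ln\frac{\Lambda R}{2\sqrt N}\Big\}\right).$$
*The final solution lies in $\mathcal P$, and its cost is within $\sqrt e\,N/\Lambda$ of the optimum. In particular, for $0<\epsilon\le1$, an error of at most $\epsilon R$ is reached in at most $18N\sqrt{r+1}\,(1+\ln(\sqrt N/\epsilon))$ expected pivots.*

(Proof.) Here $s=\lambda c-A^T\pi$ is positive, so $s/\lambda$ is a feasible dual slack vector for [LP]. By (4), the duality gap is $x^Ts/\lambda\le\sqrt e\,N/\lambda$. This proves the claim about accuracy. It remains to estimate the terms in Lemma 4.

First, $X_j'T_j'=x_js_j\ge e^{-1/2}$.

Second, we bound $\gamma$. Using the slack vector $s/\lambda$ in the minimum in (5) gives
$$\gamma\le\sqrt{x^Ts}/\lambda\le e^{1/4}\sqrt N/\lambda.$$
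Any $d$ allowed in the maximum in (5) satisfies $|d_j|\le\sqrt{x_j/s_j}\le e^{1/4}x_j$. Thus both points $x\pm e^{-1/4}d$ lie in $\mathcal P$, which gives $\gamma\le e^{1/4}R/2$.

Third, we show that $\ell_j$ depends only mildly on $\sigma_j$. Hold $\lambda$ and the other displacements fixed. Let $\alpha_i$ and $\beta_i$ be the derivatives of $\ln x_i$ and $\ln s_i$ with respect to $\sigma_j$. By (4), $\alpha_i+\beta_i$ is one for $i=j$ and zero otherwise. The change in $x$ lies in $\ker A$ and the change in $s$ lies in the row space of $A$, so $\sum_ie^{\sigma_i}\alpha_i\beta_i=0$. Therefore
$$\sum_ie^{\sigma_i}(\alpha_i-\beta_i)^2=\sum_ie^{\sigma_i}(\alpha_i+\beta_i)^2=e^{\sigma_j}.$$
It follows that $|\partial\ln\omega_i/\partial\sigma_j|=|\alpha_i-\beta_i|\le\sqrt e$ for every $i$.

As $\sigma_j$ ranges over its unit interval, every weight therefore changes by a factor of at most $K=\exp(\sqrt e)$. So $\hat A\Omega\hat A^T$ changes by at most that factor in the semidefinite order, and $\sqrt{\ell_j}$ changes by a factor of at most $K$. The displacements are independent, so
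$$\mathbb E\left[\mathbf 1\{|\sigma_j|>\tfrac12-h\}\sqrt{\ell_j}\right]\le 2hK\ \mathbb E\sqrt{\ell_j}.$$

Finally, $\sum_j\sqrt{\ell_j}\le\sqrt{N(r+1)}$. Lemma 4 now bounds the expected number of pivots by
$$2K\sqrt e\,\sqrt{N(r+1)}\int_0^\Lambda\min\Big\{\frac{\sqrt N}{\lambda},\ \frac R2\Big\}\,d\lambda.$$
Evaluate the integral and use $2K\sqrt e<18$. For the last statement, take $\Lambda=\sqrt e\,N/(\epsilon R)$. ∎

### 3.3 Getting started

Theorem 2 begins at the optimum of the linearized barrier. That point can itself be reached by pivoting. As elsewhere, we assume exact arithmetic and ideal uniform offsets.

**Corollary 2** *Suppose that $A$ and $b$ are rational with total encoding length $L$, that $\mathcal P$ is bounded, and that a nondegenerate vertex of $\mathcal P$ is given. Then a feasible point with error at most $\epsilon R$ is found in $O(N\sqrt r\,(L+\log(N/\epsilon)))$ expected pivots.*

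(Proof.) Let $v$ be the vertex and $B_0$ its basis. Let $v_{\min}$ be its smallest basic value, and let $M\ge1$ bound the absolute values of the entries of $A_{B_0}^{-1}A$. With probability at least one half, every basic $\ln v_i$ is at distance more than $1/(4r)$ from the logarithms of its breakpoints. Redraw the offsets until this holds.

Let $c^0$ be the indicator vector of the nonbasic variables, and put $\lambda_0=32rNM/v_{\min}$. We construct the optimum for the cost $\lambda_0c^0$.

For basic $i$, let $-s_i$ be the slope of the piece containing $v_i$, so that $s_i\le\sqrt e/v_{\min}$. These slopes determine $\pi$. For nonbasic $j$ they give
$$s_j\ge\lambda_0-\sqrt e\,rM/v_{\min}\ge\lambda_0/2.$$
Place $x_j$ at the breakpoint whose vertical step contains $-s_j$. Then $x_j\le4/\lambda_0$. Restoring $Ax=b$ changes each basic variable by a fraction at most $4NM/(\lambda_0v_{\min})=1/(8r)$ of its value. The basic variables therefore remain in their pieces, and the solution is optimal.

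Now decrease $\lambda$ from $\lambda_0$ to zero with the cost $c^0$, and then increase it with the cost $c$. Theorem 2 bounds both paths, and conditioning on the offsets at most doubles the bounds. Both $\lambda_0$ and the range of $(c^0)^Tx$ on $\mathcal P$ are at most $2^{O(L)}$. ∎

## 4 Making Things Whole

When integer solutions are wanted, the breakpoints must be the integers, so they cannot be shifted. The randomness must then come from the forecasts. In this section we use the quadratic penalty and impose no sign constraints.

### 4.1 Integer breakpoints

Let $A$ and $b$ be integer, and let $\mathcal L=\ker A\cap\mathbb Z^N$. Adding $W^{-1}A^T\pi$ to the target changes the linearized objective by a constant on the feasible set, so we may assume $Am=b$. Adding an element of $\mathcal L$ to the target merely translates the solution. We take $m$ to be uniform modulo $\mathcal L$ on the affine space $\{m:Am=b\}$. This models forecasts whose uncertainty is much larger than one unit.

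Basic variables may now sit at breakpoints, so ties must be broken. Fix a vector $d$ such that $A_B^{-1}d$ has no zero entry for any basis $B$. We call a basis, together with a basic solution $x$, *optimal* if it is the limit of an optimal basic solution for the right-hand side $b+\epsilon d$ as $\epsilon\downarrow0$.

For a basis $B$, let $\mathcal K_B$ be the finite set of possible fractional parts,
$$\mathcal K_B=\{x \bmod\mathbb Z^N:\ Ax=b,\ \ x_j\in\mathbb Z\ \ \forall\, j\notin B\}.$$
For networks, the next theorem restates the decomposition in [4].

**Theorem 3** *In this model, the optimal basis is almost surely unique and has distribution $p_{1/w}$. Given the basis $B$, the fractional part of the optimal solution is uniform on $\mathcal K_B$.*

(Proof.) We first check that an optimal pair $(B,x)$ exists for almost every $m$.

- Property (ii) of Lemma 2 holds almost surely with $\hat A=A$. A failure would put $g^TWm$ in a countable set for some minimal dependence $g$, and this function is not constant on $\{Am=b\}$.
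- Property (i) holds for the right-hand side $b+\epsilon d$ when $\epsilon>0$ is small. A failure would put $z^T(b+\epsilon d)$ in a discrete set, where $z^T$ is a row of some $A_B^{-1}$, and $z^Td\ne0$.

So each small $\epsilon$ has an optimal basic solution. These solutions stay bounded, and one basis with one choice of breakpoints and pieces recurs as $\epsilon\downarrow0$. Its limit is an optimal pair.

Now fix a basis $B$ and a basic solution $x$. The tie-breaking rule specifies the piece occupied by each basic variable. Put $\sigma=x-m-W^{-1}A^T\pi$, so that $m=x-P\sigma$. The pair is optimal exactly when two conditions hold:

- for $j\in B$, $\sigma_j$ equals $x_j$ minus the midpoint of its piece;
- for $j\notin B$, $|\sigma_j|\le\frac12$.

The targets for which $(B,x)$ is optimal thus form a parallelepiped. Use the nonbasic coordinates of $m$ to measure volume. The volume of the parallelepiped is then the principal minor of $P$ on the nonbasic indices. By Sylvester's determinant identity, that minor equals
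$$\frac{\det(A_BW_B^{-1}A_B^T)}{\det(AW^{-1}A^T)}=p_{1/w}(B).$$

In the same coordinates, the basic solutions for $B$ are the points of $\mathbb Z^{N-r}$. Two of them have the same fractional part exactly when they differ by an element of $\mathcal L$. Hence a fundamental domain of $\mathcal L$ has volume $|\mathcal K_B|$.

Modulo $\mathcal L$ there is one parallelepiped for each basis $B$ and each element of $\mathcal K_B$, and its relative volume is $p_{1/w}(B)/|\mathcal K_B|$. These parallelepipeds cover almost every target, and their relative volumes sum to one. Almost every target is therefore covered exactly once. ∎

### 4.2 Symmetric matrices revisited

Consider a symmetric $n\times n$ matrix, $n\ge3$, with a fixed diagonal and prescribed integer row sums. Its entries above the diagonal are the variables, and we give them equal weights. Then $A$ is the node-edge incidence matrix of the complete graph, and [PL] is a fractional $b$-matching problem.

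A basis is a spanning subgraph in which every component contains exactly one cycle, of odd length. If there are $k$ components, then $|\det A_B|=2^k$. In a basic solution the entries off the cycles are integers, and each cycle is either entirely integer or entirely fractional with fractional part one half.

Let $D$ be the number of fractional cycles. Rounding a fractional cycle alternately up and down leaves an error of one in a single row, and by parity some error is unavoidable. So $D$ is the number of diagonal entries that must be changed when the fractional entries are rounded as in [20].

**Corollary 3** *For these symmetric matrices, in the model of Theorem 3 and for any integer row sums, $D$ has mean and variance $\frac14\ln n+O(1)$ and is asymptotically normal.*

(Proof.) The cycle of a component is fractional exactly when the total demand on that component, after the nonbasic entries are subtracted, is odd. A nonbasic entry joining two components changes both of their parities. Hence $\mathcal K_B$ corresponds to the $2^{k-1}$ sets of cycles whose size has the parity of $\sum_ib_i$. Writing $G_n(z)=\mathbb E\,z^k$, Theorem 3 gives
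$$\mathbb E\,y^D=G_n\Big(\frac{1+y}2\Big)\pm G_n\Big(\frac{1-y}2\Big),\tag{6}$$
with the plus sign when $\sum_ib_i$ is even.

Let $Y(\zeta)$, defined by $Y=\zeta e^{Y}$, be the exponential generating function of rooted labeled trees. Connected graphs with a single cycle, of odd length, have generating function $\sum_{l=3,5,\dots}Y^l/(2l)$. Each component carries weight $4$ in (1). So $G_n(z)=H_n(z)/H_n(1)$, where $H_n(z)$ is the coefficient of $\zeta^n$ in
$$\Big(\frac{1+Y}{1-Y}\Big)^z e^{-2zY}.$$

Near its dominant singularity, $1-Y=\sqrt{2(1-e\zeta)}\,\big(1+O(\sqrt{1-e\zeta})\big)$. Singularity analysis [6, Chapter VI] gives
$$H_n(z)=e^n\,n^{z/2-1}\left(\frac{(\sqrt2\,e^{-2})^z}{\Gamma(z/2)}+O(n^{-1/2})\right),$$
uniformly for bounded complex $z$.

Substituting in (6), we obtain $\mathbb E\,y^D=n^{(y-1)/4}\,\big(g(y)+O(n^{-1/3})\big)$ in a complex neighborhood of $y=1$, where $g$ is analytic and $g(1)=1$. The quasi-powers theorem [6, Theorem IX.8] gives the stated mean, variance and limit law. ∎

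The number $D$ also governs exact methods. The $b$-matching algorithms of Anstee [1] and Gabow [8] begin with a half-integer optimum and then perform augmentations to repair its odd cycles. There can be order $n$ such cycles in the worst case, but in this model there are $O(\log n)$ on average. Odd cycles under a different model, with independent linear costs, are studied by the replica method in [13].

## 5 Conclusions

Shifting the breakpoints at random gives a linearized problem whose solution and basis can be described exactly, for any constraint matrix. Table 1 collects the three objectives we have considered.

| Objective | Breakpoints | Solution of the linearized problem | Weights of the basis |
|---|---|---|---|
| quadratic | equally spaced | smooth optimum plus projected uniform noise | $1/w_j$ |
| entropy | geometric | exact balancing of randomly rescaled data | $x_j$ |
| logarithmic barrier | geometric | randomly weighted center | $x_j/s_j$ |

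Table 1: Objectives and the law of the linearized optimum.

The last row shows that a simplex path can track the central path of a bounded linear program at polynomial expected cost. The integer version of the first row answers, for generic forecasts, the question in [20] of how many diagonal entries rounding must change.

Two questions remain. We do not know whether the factor $\sqrt r$ in Theorem 2 is necessary. We also have no counterpart of Theorem 3 for active sign constraints, which matter when some of the forecast demands are small.
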